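# A representation theorem for random partitions with microclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kingman's theorem describes all exchangeable partitions of $\mathbb N$ and shows that their infinite clusters grow linearly. The known models with sublinear growth have been given by constructions, with no comparable theory behind them. We call a random partition *arrival-exchangeable* if its probabilities depend only on the sizes and the first elements of its clusters. The class contains exchangeable partitions, linear preferential attachment urns, and the models built from completely random measures by Di Benedetto, Caron and Teh. We prove that every member is a unique mixture of explicit paintboxes. We then determine the possible limit laws of the cluster sizes. Once one cluster is infinite, the limit must be a mixture of geometric laws. Clusters growing like $n^a$, a number of clusters growing like $n^\beta$ and a power law of exponent $1+\sigma$ can coexist if and only if $a\sigma\le\beta$. Finally, among partitions with infinitely many clusters, all infinite, the limits of sparse samples of items and clusters are exactly the mixtures of Poisson embeddings of completely random measures.

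## 1. Introduction

Random partitions are a basic ingredient of Bayesian clustering, entity resolution and network modelling. A random partition of $\mathbb N$ is a sequence $\Pi=(\Pi_n)_{n\ge1}$ in which $\Pi_n$ partitions $[n]=\{1,\dots,n\}$ and is the restriction of $\Pi_{n+1}$. We number the clusters in order of appearance. Let $m_{n,j}$ be the size of cluster $j$ in $\Pi_n$, let $K_n$ be the number of clusters, and let $K_{n,r}$ be the number of clusters of size $r$. Models are usually compared through the asymptotics of these three quantities.

Under exchangeability, Kingman's theorem [18] lists all possible models, and the theory of urn schemes describes their asymptotics [2, 14]. One consequence is that every cluster is a singleton or grows linearly. Miller et al. [20] argued that many applications need instead the *microclustering* property $\max_j m_{n,j}=o(n)$.

Two main families of partitions of $\mathbb N$ have sublinear cluster growth. Di Benedetto, Caron and Teh [8] use a Cox process on a wedge, driven by a completely random measure (CRM). Bloem-Reddy and Orbanz [6] use preferential attachment with prescribed arrival times; as noted in [5], these urns satisfy no known form of exchangeability. Each family imposes its own relation between cluster growth, number of clusters and power law. There has been no analogue of Kingman's theorem to say what the families share, which other models exist, or which relations are unavoidable.

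The aim of this article is to supply one. Our only assumption is that the sizes and the first elements of the clusters form a sufficient statistic. It leads to three results.

- **A paintbox representation** (Theorem 3). Every such partition is a unique mixture of explicit sampling schemes, and all its infinite clusters grow on one common clock.
- **The exact set of limit laws for cluster sizes** (Theorem 5). No regular variation is assumed. In particular, we find all attainable combinations of the three exponents.
- **A characterization of the Poisson embedding** (Theorem 8). Sparse sampling of items produces exactly the wedge construction of [8]. Sampling clusters as well forces the driving measure to be a mixture of CRMs.

Section 2 fixes notation and recalls the existing models. Section 3 introduces the symmetry and proves the representation. Section 4 treats asymptotics, sampling limits and inference, and Section 5 translates the asymptotic results to multigraphs. Related work is discussed in Section 6. The longer proofs are in the Appendix.

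## 2. Background material

### 2.1 Exchangeable partitions and urns

Let $c_i$ be the number of the cluster containing item $i$. The *arrival time* of cluster $j$ is $T_j=\min\{i:c_i=j\}$. We call the items $T_j$ *arrivals* and all other items *repeats*. The partitions of $\mathbb N$ form a compact metrizable space, in which convergence in distribution means convergence of the law of each $\Pi_n$.

A partition is *partially exchangeable* [21] if $\Pr(\Pi_n=\pi)$ is a function of the cluster sizes of $\pi$, listed in order of appearance. It is *exchangeable* if this function is symmetric. In both cases each cluster is a singleton or has a positive limiting frequency.

In the *beta neutral-to-the-left* (BNTL) urns of [5, 6], the arrival times have an arbitrary law. Given these times, a repeat $i$ joins an existing cluster $j$ with probability proportional to $m_{i-1,j}-d$, where $d<1$ is fixed. The Yule–Simon process is an example.

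### 2.2 Completely random measures and the Poisson embedding

Let $\mathbb H=(0,\infty)\times\mathbb R$. We call a measure $\nu$ on $\mathbb H$ *admissible* if $\nu(\mathbb H)=\infty$ and
$$\Psi_\nu(t)=\int\big(1-e^{-\omega(t-\theta)_+}\big)\,\nu(d\omega,d\theta)<\infty\qquad\text{for all }t\in\mathbb R .$$
A *configuration* is an admissible measure of the form $\eta=\sum_j\delta_{(\omega_j,\vartheta_j)}$, with repeated atoms allowed.

Given $\eta$, let the atoms independently produce Poisson processes, atom $j$ with rate $\omega_j$ on $[\vartheta_j,\infty)$. Only finitely many points fall in $(-\infty,t]$. Number the points in increasing order, and put two of them in the same cluster when they come from the same atom. We call the result the *wedge partition* directed by $\eta$. The configuration may be random.

A Poisson process with admissible intensity $\nu$ is almost surely a configuration, and $\sum_j\omega_j\delta_{\vartheta_j}$ is then a CRM. We call the corresponding wedge partition the *CRM partition* with intensity $\nu$. The models of [8] have $\nu=\rho\otimes\alpha$, for a Lévy measure $\rho$ and a diffuse base measure $\alpha$ on $\mathbb R_+$. The choice $\nu=\rho\otimes\delta_0$ gives the exchangeable partition of a normalized CRM.

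## 3. Arrival-exchangeable random partitions

For a partition $\pi$ of $[n]$, let $S(\pi)=(T_j,m_{n,j})_{j\le K_n}$.

**Definition 1.** A random partition $\Pi$ is *arrival-exchangeable* if $\Pr(\Pi_n=\pi)=\Pr(\Pi_n=\pi')$ whenever $S(\pi)=S(\pi')$.

Thus repeats may be permuted freely, as long as none is placed before the arrival of its cluster. The class is closed under mixtures and under convergence in distribution.

**Proposition 2.** *Partially exchangeable partitions, BNTL urns and wedge partitions are arrival-exchangeable.*

*Proof.* The first case is immediate. For a BNTL urn, $\Pr(\Pi_n=\pi)$ is $\prod_j\Gamma(m_{n,j}-d)$ times a function of $n$ and the arrival times. For a wedge partition and $\pi$ with $k$ clusters,
$$\Pr(\Pi_n=\pi\mid\eta)=\sum_{j_1,\dots,j_k\text{ distinct}}\ \int_{\tau_1<\dots<\tau_n}e^{-\sum_l\omega_l(\tau_n-\vartheta_l)_+}\prod_{h=1}^k\omega_{j_h}^{m_{n,h}}\mathbf 1\{\vartheta_{j_h}\le\tau_{T_h}\}\,d\tau ,$$
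which depends on $\pi$ only through $S(\pi)$. ∎

We now describe the extreme models. A *paintbox* $\phi$ consists of:

- a finite or infinite sequence of integers $1=t_1<t_2<\cdots$;
- an index $J$ of this sequence, where $J=\infty$ and $t_J=\infty$ are allowed if the sequence is infinite;
- sizes $s_j\in\mathbb N$ for $j<J$;
- weights $w_j\in[0,\infty)$ for $j\ge J$, with $w_J=1$.

Let $\mathcal R=\mathbb N\setminus\{t_1,t_2,\dots\}$. For $i\in\mathcal R$ put
$$R_i=\sum_{j:\,t_j<i}s_j-(i-1)\quad(i<t_J),\qquad W_i=\sum_{j\ge J:\,t_j<i}w_j\quad(i>t_J),$$
and define the *clock*
$$\Lambda_n=\sum_{i\in\mathcal R,\ t_J<i\le n}\frac1{W_i}.$$
We require the following conditions.

- **(P1)** $R_i\ge1$ for every $i\in\mathcal R$ with $i<t_J$.
- **(P2)** If $J<\infty$, then $\sum_{j<J}s_j=t_J-1$ and $\Lambda_n\to\infty$.
- **(P3)** If $J=\infty$, then $\prod_{i\in\mathcal R,\,i>t_j}(1-1/R_i)=0$ whenever $s_j\ge2$.

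Under the law $P_\phi$, cluster $j$ arrives at time $t_j$. A repeat $i$ joins a cluster $j$ that has already arrived with probability
$$P_\phi(c_i=j\mid\Pi_{i-1})=\begin{cases}(s_j-m_{i-1,j})/R_i,& i<t_J,\\[2pt] w_j/W_i,& i>t_J,\ j\ge J,\\[2pt] 0,& i>t_J,\ j<J.\end{cases}\tag{3.1}$$
Before time $t_J$, each new cluster puts $s_j-1$ balls into an urn, and the repeats draw from it without replacement. After time $t_J$, the repeats choose independently according to fixed weights.

For a partition $\Pi$, let $\Phi(\Pi)$ consist of its arrival times, the index $J$ of its first infinite cluster, the final sizes of the clusters $j<J$, and the limits $w_j=\lim_n m_{n,j}/m_{n,J}$ for $j\ge J$.

**Theorem 3 (Representation).** *A random partition $\Pi$ is arrival-exchangeable if and only if its law is a mixture of the laws $P_\phi$. The mixing measure is unique and is the law of $\Phi(\Pi)$. In particular, the $P_\phi$ are the extreme arrival-exchangeable laws.*

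*Proof.* The probability $P_\phi(\Pi_n=\pi)$ vanishes unless the arrival times of $\pi$ are the $t_j\le n$. In that case it equals
$$\frac{\prod_{j<J}\prod_{l=1}^{m_{n,j}-1}(s_j-l)\ \prod_{j\ge J}w_j^{m_{n,j}-1}}{\prod_{i<t_J}R_i\ \prod_{i>t_J}W_i},$$
where $j\le K_n$, $i\in\mathcal R\cap[n]$ and $0^0=1$. By (P2), the numerator is zero if a cluster $j<J$ receives an item after $t_J$. Hence $P_\phi$ is arrival-exchangeable.

Conditions (P2) and (P3) ensure that every ball is eventually drawn. The strong law for independent Bernoulli variables gives $m_{n,j}/\Lambda_n\to w_j$ for $j\ge J$. So $\Phi=\phi$ almost surely under $P_\phi$, which proves uniqueness.

Conversely, let $\Pi$ be arrival-exchangeable. Fix a partition $\pi$ of $[n]$ with $k$ clusters, and work on $\{\Pi_n=\pi\}$. Let $Y_1,Y_2,\dots$ be those terms of $c_{n+1},c_{n+2},\dots$ that are at most $k$, and let $L\le\infty$ be their number. Let $g_l$ be the involution that exchanges $Y_1$ and $Y_l$ if $L\ge l$, and does nothing otherwise.

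Both items concerned come after the arrival of clusters $1,\dots,k$. On the event that $Y_l$ occupies position $N$, the map $g_l$ therefore permutes the possible values of $\Pi_{N'}$ without changing $S(\Pi_{N'})$, for every $N'\ge N$. Hence $g_l$ preserves the law of $\Pi$, and $Y$ is exchangeable given $L$.

Now $L=\infty$ exactly when $J\le k$. On this event, de Finetti's theorem shows that each $j\le k$ has a limiting frequency $f_j$ in $Y$, and that $j$ never occurs in $Y$ if $f_j=0$. Consequently $f_j=0$ for $j<J$, $f_J>0$, and $m_{N,j}/m_{N,J}\to f_j/f_J$. So $\Phi$ is almost surely well defined, and
$$f_j=w_j/(w_J+\dots+w_k),\qquad J\le j\le k.$$
Taking $n=T_J$ shows that the clusters $j<J$ contain no item after $T_J$.

The variable $\Phi$ is invariant under $g_l$ and determines $L$. For finite $l$ with $1\le l\le L$ we therefore have
$$\Pr(Y_1=j\mid\Pi_n,\Phi)=\mathbb E\Big[\frac1l\sum_{h\le l}\mathbf 1\{Y_h=j\}\ \Big|\ \Pi_n,\Phi\Big].$$
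If $n+1$ is a repeat, an event determined by $\Phi$, then $c_{n+1}=Y_1$. When $L<\infty$, the sequence $Y$ contains $s_j-m_{n,j}$ copies of $j$, so $l=L$ gives the first line of (3.1). When $L=\infty$, letting $l\to\infty$ gives the other two lines.

Thus $\Pi$ follows (3.1) given $\Phi$. Condition (P1) holds because every repeat uses a ball, and (P3) holds because every ball is drawn. The identity in (P2) was shown above. Finally, $\Lambda_n\to\infty$ by the Borel–Cantelli lemma, since cluster $J$ is infinite. ∎

**Corollary 4 (Common clock).** *Let $\Pi$ be arrival-exchangeable. Almost surely on $\{J<\infty\}$:*

1. *each cluster $j\ge J$ is a singleton, or is infinite with $m_{n,j}\sim w_j\Lambda_n$;*
2. *$\max_j m_{n,j}=o(n)$ if and only if $\max_{j\ge J}w_j(\Lambda_n-\Lambda_{T_j})_+=o(n)$.*

*Proof.* Under $P_\phi$, for $J\le j\le K_n$, the variable $m_{n,j}-1$ is a sum of at most $n$ independent Bernoulli variables with total mean $w_j(\Lambda_n-\Lambda_{t_j})$. The first claim is the strong law. The second follows from Hoeffding's inequality, a union bound over $j$ and the Borel–Cantelli lemma. ∎

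## 4. Properties and inference

### 4.1 Asymptotic properties

Which sequences can occur as limits $\mu_r=\lim_n K_{n,r}/K_n$? When all clusters are finite, every probability distribution on $\mathbb N$ occurs: cut $\mathbb N$ into consecutive intervals with i.i.d. lengths. A single infinite cluster changes the answer.

Let $U$ be uniform on $(0,1)$ and put
$$x_\gamma(u)=\frac{u^{-\gamma}-1}{\gamma}\quad(\gamma>0),\qquad x_0(u)=-\log u,\qquad X_\gamma=x_\gamma(U).$$
Then $X_0$ is exponential, and $\Pr(X_\gamma>x)=(1+\gamma x)^{-1/\gamma}$ for $\gamma>0$. Let $h_r(y)=e^{-y}y^{r-1}/(r-1)!$, with $h_r(\infty)=0$.

Define $\mathcal L_\gamma$ as the set of sequences
$$\mu_r=\mathbb E\,h_r(ZX_\gamma),\qquad r\ge1,\tag{4.1}$$
where $Z$ takes values in $[0,\infty]$ and is independent of $U$. These are the laws of $1+\mathrm{Poisson}(ZX_\gamma)$, with mass at infinity allowed. The class $\mathcal L_0$ consists of the mixtures of geometric laws, and $\mathcal L_\gamma$ decreases with $\gamma$ (Lemma 12).

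**Theorem 5 (Limit laws of cluster sizes).**

*(a) Let $\Pi$ be arrival-exchangeable. Consider the event that $J<\infty$, that $K_n\to\infty$, and that $\mu_r=\lim_nK_{n,r}/K_n$ exists for all $r$. On this event put*
$$\gamma=\limsup_{n\to\infty}\frac{\log m_{n,J}}{\log K_n}\in[0,\infty].$$
*Then, almost surely on the event, $\mu\in\mathcal L_g$ for every finite $g\in[0,\gamma]$.*

*(b) Let $a\in[0,1)$, $\beta\in(0,1]$ and $\mu\in\mathcal L_{a/\beta}$. There is a paintbox under which, almost surely, all clusters are infinite, $\max_jm_{n,j}=o(n)$, and for all fixed $j$ and $r$,*
$$m_{n,j}=n^{a+o(1)},\qquad K_n=n^{\beta+o(1)},\qquad K_{n,r}/K_n\to\mu_r .$$

For each finite $\gamma$, the set of possible limits is therefore exactly $\mathcal L_\gamma$. However slowly the infinite clusters grow, $\mu$ is completely monotone, and in particular $\mu_1\ge\mu_2\ge\cdots$.

Write $\bar\mu_r=1-\mu_1-\dots-\mu_r$. For $0<\gamma<\infty$, Lemma 12 gives
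$$\gamma\, r\,\mu_{r+1}\le\bar\mu_r,\qquad \lim_{r\to\infty}r^{1/\gamma}\bar\mu_r=\mathbb E\big[(Z/\gamma)^{1/\gamma}\big]\in[0,\infty].\tag{4.2}$$
The limit is positive unless $\mu_1=1$. So, outside that case, polynomial growth of one cluster forces a heavy tail for the sizes of all clusters.

**Corollary 6 (Attainable exponents).** *Let $a\in(0,1)$, $\beta\in(0,1]$ and $\sigma>0$. There is an arrival-exchangeable partition such that almost surely*
$$m_{n,1}=n^{a+o(1)},\qquad K_n=n^{\beta+o(1)},\qquad K_{n,r}/K_n\to\mu_r,$$
*with $\mu$ a probability distribution satisfying $\mu_r=r^{-1-\sigma+o(1)}$, if and only if*
$$a\sigma\le\beta .$$
*In that case the partition can be chosen to have the microclustering property.*

**Example 7.** The generalized gamma model of [8], with index $\sigma\in(0,1)$ and $\alpha([0,t])=t^\xi$, has $a=1/(1+\xi)$ and $\beta=(\sigma+\xi)/(1+\xi)$. It lies on the surface $\beta=a\sigma+1-a$. The BNTL urns in the linear regime of [6] lie on the boundary curve $\beta=a\sigma=1$. Corollary 6 identifies the whole three-dimensional region.

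### 4.2 Sampling limits

A data set is often a small part of a larger population. Let $\Pi$ have infinitely many clusters, and let $p,q\in(0,1]$. Independently keep each item with probability $p$ and each cluster with probability $q$. Renumber the kept items of the kept clusters in increasing order, and denote the resulting partition by $\Theta_{p,q}\Pi$.

These operations preserve arrival-exchangeability (Lemma 13), and $\Theta_{p,q}\Theta_{p',q'}\Pi$ has the law of $\Theta_{pp',qq'}\Pi$. We call a random partition *proper* if almost surely it has infinitely many clusters, all infinite. Wedge partitions are proper.

**Theorem 8 (Universality of the Poisson embedding).** *For a proper random partition $\Pi$, the following are equivalent.*

*(i) There are arrival-exchangeable partitions $\Pi^k$ with infinitely many clusters, and $p_k,q_k\to0$, such that $\Theta_{p_k,q_k}\Pi^k\to\Pi$ in distribution.*

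*(ii) For all $p,q\in(0,1)$ there is a proper arrival-exchangeable $\Pi'$ with $\Theta_{p,q}\Pi'\overset d=\Pi$.*

*(iii) $\Pi$ is a mixture of CRM partitions.*

*The equivalence also holds if $q_k=q=1$ in (i) and (ii), and (iii) is replaced by the statement that $\Pi$ has the law of a wedge partition.*

No Poisson process or independence is assumed in the populations $\Pi^k$. When only items are sampled, the characterization can be stated with no assumption on the populations at all.

**Corollary 9.** *A proper partition has the law of a wedge partition if and only if it is arrival-exchangeable and, for every $p\in(0,1)$, has the law of $\Theta_{p,1}\Pi'$ for some random partition $\Pi'$.*

**Example 10.** Let $\nu=\rho\otimes\alpha$ with $\alpha([0,t])=t^\xi$. Sampling items replaces $(\omega_j,\vartheta_j)$ by $(p\omega_j,\vartheta_j)$. A change of time scale turns this into $(\omega_j,p\vartheta_j)$, which multiplies $\alpha$ by $p^{-\xi}$. Sampling clusters multiplies $\alpha$ by $q$. Hence these models of [8] are fixed points of $\Theta_{p,p^\xi}$ for every $p$, whatever the Lévy measure.

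### 4.3 Inference

Given $S(\Pi_n)$, the partition $\Pi_n$ is uniform under every arrival-exchangeable law. It can be simulated by the urn in (3.1) with $s_j=m_{n,j}$. Comparing any statistic with its values in such simulations gives an exact test of the whole class, with no parameter to fit.

When $J=1$, put $\psi_j=w_j/(w_1+\dots+w_j)$. A repeat that finds $k$ clusters joins cluster $j$ with probability $\psi_j\prod_{j<l\le k}(1-\psi_l)$. The likelihood of the weights is therefore
$$\prod_{j=2}^{K_n}\psi_j^{\,m_{n,j}-1}(1-\psi_j)^{\,m_{n,1}+\dots+m_{n,j-1}-T_j+1}.$$
The BNTL urns correspond to particular independent beta priors on the $\psi_j$ given the arrival times [5, 6]. By Theorem 3, every arrival-exchangeable model with $J=1$, including those of [8], is a prior for this same likelihood.

## 5. Random partitions and random multigraphs

As in [6, 8], a partition defines multigraphs $G_n$ with edges $\{c_{2i-1},c_{2i}\}$, $i\le n$. The graph $G_n$ has $K_{2n}$ vertices, and vertex $j$ has degree $m_{2n,j}$. Adding one item changes $K_n$ and each $K_{n,r}$ by at most one, so when $K_n\to\infty$ the limits of $K_{n,r}/K_n$ along even $n$ are limits along all $n$. Theorem 5 and Corollary 6 give the following.

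**Corollary 11.** *Consider the multigraphs of arrival-exchangeable partitions in which the number of vertices and some degree tend to infinity. Every almost sure limiting degree distribution is a mixture of geometric laws. Moreover, let $a\in(0,1)$, $\beta\in(0,1]$ and $\tau>1$. Fixed vertices of degree $n^{a+o(1)}$, a vertex count $n^{\beta+o(1)}$ and a power-law degree exponent $\tau$ can be attained together if and only if $\tau\le1+\beta/a$.*

## 6. Discussion

One route to microclustering keeps each $\Pi_n$ exchangeable and abandons consistency in $n$ [1, 4, 20]. It allows great freedom in the size distribution. Theorem 5 shows how much of that freedom survives in consistent, arrival-exchangeable models with growing clusters. For example, a size distribution whose mode exceeds one requires all clusters to be finite.

Defining a symmetry by a sufficient statistic is a classical idea [9]. The closest representations are those of Pitman [21] and Gnedin [12]; see [13] for a recent account. In both, infinite clusters grow linearly. Our application of de Finetti's theorem to the repeats is adapted from their proofs. Conditioning on arrival times, and the weighted scheme in (3.1) with beta variables, are due to Griffiths and Spanò [15] and to Bloem-Reddy and Orbanz [6]. Theorem 3 identifies the symmetry behind that scheme and all its other extreme points.

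Formula (4.1) with a gamma variable $Z$ appears for BNTL urns in [6, Corollary 11]. The equality $a\sigma=\beta$ is familiar for exchangeable partitions, where $a=1$ [14], and for preferential attachment, where $\beta=1$ [10]. Corollary 6 shows that both are boundary cases of one inequality.

Theorem 8 is modelled on the characterization of Cox processes by thinning, due to Mecke [19] and Kallenberg (see [16]). It also parallels the sampling theory of sparse exchangeable graphs [7]. Starr, Vermesi and Wei [22] used Poissonization to describe thinning-invariant sequences. In our setting the times and weights are latent and are defined only up to an affine change of time, so the classical theorem does not apply directly. Lemma 14 provides the missing compactness.

The results have limits. Models with ageing or nonlinear reinforcement are generally not arrival-exchangeable. Theorem 8 concerns proper limits only, and it yields general intensities $\nu$. The product form used in [8] remains an additional modelling choice.

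## Appendix A. Proof of the main theorems

### Proof of Theorem 5(a)

By Theorem 3 we may work under $P_\phi$, with $J<\infty$ and infinitely many clusters. Deleting the first $t_J-1$ items, we may assume $J=1$.

The labels of the repeats are independent, and changing one of them alters $K_{n,r}$ by at most two. By Kolmogorov's zero–one law, we may assume that $K_{n,r}/K_n\to\mu_r$ almost surely with $\mu$ deterministic. Since $K_n$ is deterministic, $\mathbb EK_{n,r}/K_n\to\mu_r$. By Corollary 4, $\gamma=\limsup_n\log\Lambda_n/\log K_n$.

Let $n_1<n_2<\cdots$ be the repeats, and put
$$k_i=K_{n_i},\qquad \delta_i=1/W_{n_i}\le1,\qquad \ell_i=\delta_1+\dots+\delta_i,\qquad \ell_0=0.$$
Then $\ell_i\to\infty$. Let $i(j)=\min\{i:k_i\ge j\}$. For $i\ge i(j)$, the size of cluster $j$ just before item $n_i$ is
$$D_{i,j}=1+\sum_{l=i(j)}^{i-1}\mathbf 1\{c_{n_l}=j\},$$
where the summands are independent with means $w_j\delta_l$.

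We observe the partition at a random index. For a bounded random integer $N\ge1$ independent of $\Pi$, set
$$\mu^N_r=\frac{\mathbb EK_{n_N-1,r}}{\mathbb Ek_N}=\sum_j\frac{\Pr(N\ge i(j))}{\mathbb Ek_N}\,\Pr\big(D_{N,j}=r\mid N\ge i(j)\big).\tag{A.1}$$
The coefficients in this sum add up to one. For every $i_0$,
$$|\mu^N_r-\mu_r|\le k_{i_0}\Pr(N\le i_0)+\sup_{i>i_0}\big|\mathbb EK_{n_i-1,r}/k_i-\mu_r\big|.$$
Hence $\mu^N\to\mu$ termwise whenever $N\to\infty$ in probability. We choose $N$ so that every conditional law in (A.1) is close to $\mathcal L_g$, whatever the weight $w_j$.

**The case $g=0$.** Fix $\varepsilon\in(0,1)$ and an integer $I$. Put $v_i=\ell_I-\ell_{i-1}$ for $i\le I+1$, and $\lambda_i=1/(\varepsilon^2v_i)$ for $i\le I$. Define $N\le I+1$ by
$$\Pr(N=i\mid N\ge i)=\frac{\lambda_i\delta_i}{1+\lambda_i\delta_i},\qquad i\le I.$$
As $I\to\infty$ we have $\ell_I\to\infty$, so $N\to\infty$ in probability.

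Fix $j$, write $i_0=i(j)$, and condition on $N\ge i_0$. If $i_0=I+1$, then $D_{N,j}=1$, which is a degenerate geometric law. Otherwise let $i_1\le I+1$ be the first index with $v_{i_1}<(1-\varepsilon)v_{i_0}$. Then
$$\Pr(N\ge i_1\mid N\ge i_0)=\prod_{i_0\le i<i_1}\frac1{1+\lambda_i\delta_i}\le\frac1{\lambda_{i_0}(v_{i_0}-v_{i_1})}\le\varepsilon .$$
At a cost of $\varepsilon$ in total variation, we may thus drop the bound on $N$ and set $\lambda_i=\lambda_{i_0}$ for all $i\ge i_1$. The modified $N$ is finite because $\sum_i\delta_i=\infty$. Now $\lambda_{i_0}\le\lambda_i\le\lambda_{i_0}/(1-\varepsilon)$ for all $i\ge i_0$.

At step $i$ we stop with probability $\lambda_i\delta_i/(1+\lambda_i\delta_i)$, and cluster $j$ grows with probability $w_j\delta_i/(1+\lambda_i\delta_i)$. Given that one of these two events occurs, it is a stop with probability
$$\frac{\lambda_i}{\lambda_i+w_j}\in[y,y+\varepsilon],\qquad\text{where } y=\frac{\lambda_{i_0}}{\lambda_{i_0}+w_j}.$$
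The size equals $r$ when $r-1$ growth events are followed by a stop. For the original $N$ we obtain
$$\big|\Pr(D_{N,j}=r\mid N\ge i_0)-y(1-y)^{r-1}\big|\le(r+1)\varepsilon .$$
By (A.1), there is an element of $\mathcal L_0$ whose $r$th term is within $(r+1)\varepsilon$ of $\mu_r^N$ for every $r$. Let $I\to\infty$ and then $\varepsilon\to0$. Lemma 12(i) gives $\mu\in\mathcal L_0$.

**The case $0<g<\gamma$.** Choose $g'\in(g,\gamma)$. We have $\Lambda_n\ge K_n^{g'}$ infinitely often. Passing to the last repeat not exceeding $n$ gives $\ell_i\ge k_i^{g'}$ infinitely often, so
$$\liminf_i k_i\,\ell_i^{-1/g}=0.\tag{A.2}$$
For $A\ge1$, let $V=gAX_g$ be independent of $\Pi$, so that $\Pr(V>v)=(1+v/A)^{-1/g}$. Put $N^*=\min\{i:\ell_i\ge V\}$ and $b_j=\ell_{i(j)-1}$.

The event $\{N^*\ge i(j)\}$ equals $\{V>b_j\}$. Conditionally on it, $V-b_j$ has the law of $g(A+b_j)X_g$. Given also $V$, the variable $D_{N^*,j}-1$ is a sum of independent Bernoulli variables with parameters at most $w_j$. Its mean lies between $w_j(V-b_j-1)$ and $w_j(V-b_j)$. There are two cases.

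- If $w_j\le A^{-1/2}$, then (B1) shows that the conditional law of $D_{N^*,j}$ given $V>b_j$ is within $2A^{-1/2}$ of the element of $\mathcal L_g$ with $Z=gw_j(A+b_j)$.
- If $w_j>A^{-1/2}$, the mean is stochastically at least $A^{-1/2}(gAX_g-1)$. By Chebyshev's inequality, $\Pr(D_{N^*,j}=r\mid V>b_j)\to0$ as $A\to\infty$, uniformly over such $j$. The zero sequence is the element of $\mathcal L_g$ with $Z=\infty$.

By (A.2) there is $I\ge A$ with $k_I\Pr(N^*>I)\le1/A$. Take $N=\min(N^*,I)$. Only $j\le k_I$ contribute to (A.1), and for these $j$ the events $\{N\ge i(j)\}$ and $\{N^*\ge i(j)\}$ coincide. Replacing $D_{N,j}$ by $D_{N^*,j}$ changes (A.1) by at most $k_I\Pr(N^*>I)\le1/A$.

Since $N^*\ge V$, we have $N\to\infty$ in probability as $A\to\infty$. Lemma 12(i) gives $\mu\in\mathcal L_g$. If $0<\gamma<\infty$, the same lemma gives $\mu\in\mathcal L_\gamma$ on letting $g\uparrow\gamma$. ∎

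### Proof of Theorem 5(b)

Let $\gamma=a/\beta$, and let $Z$ represent $\mu$ in (4.1). Take independent copies $Z_j$ of $Z$, and put $z_j=\max\{\min(Z_j,\log j),1/j\}$.

By the strong law, the empirical distribution of $(j/k,z_j)_{j\le k}$ converges almost surely to the law of $(U,Z)$ on $[0,1]\times[0,\infty]$. Fix a realization for which this holds. Set $J=1$, $t_0=0$ and
$$t_j=\big\lceil j^{1/\beta}(1+\log j)^2\big\rceil,\qquad w_j=\begin{cases}t_{l^2}^{1-a}-t_{(l-1)^2}^{1-a},& j=l^2,\\[2pt] \beta z_jt_j^{-a},& j\text{ not a square}.\end{cases}$$
The sequence $t_j$ is strictly increasing, and $K_n=n^{\beta+o(1)}$. The square indices will set the clock, and the others will set the size distribution.

We have $(t_j-t_{j-1})/\log j\to\infty$ and
$$t_j^{1-a}-t_{j-1}^{1-a}\ge(1-a)\,t_j^{-a}(t_j-t_{j-1}).$$
So the nonsquare weights with $j\le k$ sum to $o(t_k^{1-a})$. The square weights telescope. It follows that
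$$W_i\sim i^{1-a},\qquad \max_{j:\,t_j<i}w_j=o(W_i),\qquad \Lambda_n\sim\int_1^nx^{a-1}\,dx .$$
The last relation uses that the arrivals have density zero. Thus (P2) holds. By Corollary 4, all clusters are infinite with $m_{n,j}=n^{a+o(1)}$, and $\max_jm_{n,j}=o(n)$.

Fix $\varepsilon>0$. Uniformly over nonsquare $j$ with $u=j/K_n\in[\varepsilon,1-\varepsilon]$, we have $n/t_j\sim u^{-1/\beta}$, and hence
$$w_j(\Lambda_n-\Lambda_{t_j})\sim\beta z_j\int_1^{u^{-1/\beta}}x^{a-1}\,dx=z_j\,x_\gamma(u).$$
The Bernoulli parameters for cluster $j$ are $O(\log j/t_j)$. By (B1), $\Pr(m_{n,j}=r)=h_r(z_jx_\gamma(u))+o(1)$, uniformly in the same range. Averaging over $j$ and letting $\varepsilon\to0$ gives $\mathbb EK_{n,r}/K_n\to\mu_r$.

By (B2), the number of clusters of size at least $r$ differs from its mean by more than $\varepsilon K_n$ with probability at most $2e^{-2\varepsilon^2K_n}$. These bounds are summable in $n$, so the convergence is almost sure. ∎

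### Proof of Corollary 6

If such a partition exists, then $\gamma=a/\beta$, $\mu_1<1$ and $\bar\mu_r=r^{-\sigma+o(1)}$. The limit in (4.2) forces $\sigma\le1/\gamma$.

Conversely, suppose $a\sigma\le\beta$. Let $\mu$ be the element of $\mathcal L_{1/\sigma}\subseteq\mathcal L_{a/\beta}$ with $Z=1$. Then $\bar\mu_r\sim\sigma^\sigma r^{-\sigma}$. Since $\mu_r$ is decreasing, the monotone density theorem gives $\mu_r\sim\sigma^{1+\sigma}r^{-1-\sigma}$. Apply Theorem 5(b). ∎

### Proof of Theorem 8

We treat both versions together, with $q=q_k=1$ in the second.

**(iii) implies (ii), and (ii) implies (i).** Divide all weights $\omega$ by $p$. In the first version, also divide the random intensity by $q$. The resulting wedge partition $\Pi'$ is proper and arrival-exchangeable, and the thinning property of Poisson processes gives $\Theta_{p,q}\Pi'\overset d=\Pi$. The second implication is immediate.

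**(i) implies (ii).** For large $k$, the partition $\Gamma^k=\Theta_{p_k/p,\,q_k/q}\Pi^k$ is arrival-exchangeable by Lemma 13. By compactness, a subsequence converges in distribution to an arrival-exchangeable $\Pi'$. Realize this convergence almost surely, and apply $\Theta_{p,q}$ to all these partitions with the same coins.

On the event $G$ that the sample from $\Pi'$ is infinite, $\Theta_{p,q}\Gamma^k\to\Theta_{p,q}\Pi'$. For continuous $f\ge0$, it follows that
$$\mathbb Ef(\Pi)=\lim_k\mathbb Ef(\Theta_{p,q}\Gamma^k)\ge\mathbb E[f(\Theta_{p,q}\Pi');G].$$
So the law of $\Pi$ dominates the law of the sample restricted to $G$.

If $\Pi'$ had finitely many clusters with positive probability, then with positive probability all would be kept. The sample would be infinite with finitely many clusters, contradicting properness of $\Pi$. Hence $\Pi'$ has infinitely many clusters, $\Pr(G)=1$, and $\Theta_{p,q}\Pi'\overset d=\Pi$. A finite cluster of $\Pi'$ would survive sampling with positive probability, so $\Pi'$ is proper.

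**(ii) implies (iii).** We first couple the sample with a wedge partition. Let $\phi$ be the random paintbox of $\Pi'$. It has $J=1$ and positive weights. Put $\tilde p=-\log(1-p)$ and
$$\eta_\phi=\sum_j\delta_{(\tilde pw_j,\ \Lambda_{t_j})}.$$
This is a configuration because $\Lambda_{t_j}\to\infty$. Run its Poisson processes, and keep each atom with probability $q$. Let $\tilde\Pi$ be the wedge partition of the kept atoms.

Condition on $\phi$. For a repeat $i$, the interval $(\Lambda_{i-1},\Lambda_i]$ has length $1/W_i$, and the atoms active in its interior are those with $t_j<i$. Before any atoms are discarded, it therefore contains a $\mathrm{Poisson}(\tilde p)$ number of points, with independent labels of law $(w_j/W_i)_{j:\,t_j<i}$.

Keep item $i$ exactly when this interval is nonempty, and then let $c_i$ be the label of its first point. Draw the labels of the other repeats and the item coins of the arrivals independently. Use the coin of atom $j$ for cluster $j$. This produces a population with law $P_\phi$ together with independent sampling coins. After averaging over $\phi$, we may identify the sample with $\Pi$.

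We have $\tilde\Pi_n=\Pi_n$ unless one of the following events occurs.

- $B_1$: one of the first $n$ points of the kept atoms shares its interval with another point, kept or not.
- $B_2$: one of the first $n$ sampled items is an arrival in the population.

Deleting the other point leaves the point in question among the first $n$. Each interval has total intensity $\tilde p$, so the Mecke formula (B3), applied to the other point, gives $\Pr(B_1)\le n\tilde p$.

For $B_2$, fix $N\ge n$. Let $F_j$ be the event that the arrival of cluster $j$ is sampled and another item of that cluster is among the first $N$ sampled items. Switching off the coin of the arrival leaves that other item among the first $N$. Hence
$$\sum_j\Pr(F_j)\le\frac p{1-p}\sum_j\Pr(\text{cluster }j\text{ meets the first }N\text{ sampled items})\le\frac{Np}{1-p}.$$
We conclude that
$$\Pr(\tilde\Pi_n\ne\Pi_n)\le n\tilde p+\frac{Np}{1-p}+\Pr(\text{some }i\le n\text{ is a singleton of }\Pi_N).$$
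The last term does not depend on $p$ or $q$, and it tends to zero as $N\to\infty$. So $\tilde\Pi\to\Pi$ in distribution as $p\to0$.

Take $p_k\to0$, with $q_k\to0$ in the first version. Let $Q_k$ be the conditional law of the corresponding $\tilde\Pi$ given $\phi$. These are random elements of a compact metrizable space. By passing to a subsequence and using Skorokhod's representation, we may assume $Q_k\to Q$ almost surely.

Then $\mathbb EQ$ is the law of $\Pi$, so $Q$ is almost surely the law of a proper partition. By Lemma 14, $Q$ is the law of a CRM partition in the first version, and of a wedge partition with a deterministic configuration in the second. By (B4), the intensity or configuration can be chosen measurably in $Q$. This proves (iii). ∎

### Proof of Corollary 9

By Theorem 8, it is enough to show that $\Pi'$ is arrival-exchangeable whenever $\Pi\overset d=\Theta_{p,1}\Pi'$ is proper and arrival-exchangeable. Such a $\Pi'$ has infinitely many clusters. Splitting according to the position $m$ of the $n$th sampled item gives
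$$\Pr\big((\Theta_{x,1}\Pi')_n=\pi\big)=x^n\sum_{m\ge n}a_m(\pi)(1-x)^{m-n},\qquad0<x\le1,$$
where $0\le a_m(\pi)\le m^n$ and $a_n(\pi)=\Pr(\Pi'_n=\pi)$.

For $x\le p$, the partition $\Theta_{x,1}\Pi'\overset d=\Theta_{x/p,1}\Pi$ is arrival-exchangeable by Lemma 13. If $S(\pi)=S(\pi')$, the two power series therefore agree on an interval. Hence $a_n(\pi)=a_n(\pi')$. ∎

## Appendix B. Background results and technical lemmas

We use four standard facts.

- **(B1)** [3] A sum of independent Bernoulli variables with parameters $b_i$ is within $\max_ib_i$, in total variation, of the Poisson law with the same mean.
- **(B2)** [11] Place finitely many balls independently into $k$ boxes, with arbitrary distributions. The box counts are negatively associated. Consequently, the number of boxes with at least $r$ balls differs from its mean by more than $\varepsilon k$ with probability at most $2e^{-2\varepsilon^2k}$.
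- **(B3)** [16] A Poisson process $\chi$ with intensity $\lambda$ satisfies $\mathbb E\sum_{y\in\chi}F(y,\chi-\delta_y)=\int\mathbb EF(y,\chi)\,\lambda(dy)$ for measurable $F\ge0$.
- **(B4)** [17, Theorem 18.1] A Borel map between standard Borel spaces has a universally measurable right inverse on its range.

**Lemma 12.**

*(i) Each $\mathcal L_\gamma$ is convex. If $\mu^k\in\mathcal L_{\gamma_k}$, $\gamma_k\to\gamma<\infty$ and $\mu^k\to\mu$ termwise, then $\mu\in\mathcal L_\gamma$.*

*(ii) If $\gamma\le\gamma'$, then $\mathcal L_{\gamma'}\subseteq\mathcal L_\gamma$.*

*(iii) The relations (4.2) hold for $\mu\in\mathcal L_\gamma$ with $\gamma>0$.*

*Proof.* Convexity follows by mixing the laws of $Z$. These laws form a compact set, and $(\gamma,z)\mapsto\mathbb Eh_r(zX_\gamma)$ is continuous on $[0,\infty)\times[0,\infty]$. This proves (i).

Let $G_s$ denote an independent gamma variable with shape $s$. For $0<\gamma<\gamma'$, we have $X_\gamma\overset d=X_0/(\gamma G_{1/\gamma})$ and $G_{1/\gamma'}\overset d=BG_{1/\gamma}$, with $B$ an independent beta variable. Absorbing the extra factors into $Z$ proves (ii), including the inclusion in $\mathcal L_0$.

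Since $h_r$ is the density of $G_r$,
$$\bar\mu_r=\Pr(ZX_\gamma>G_r)=\mathbb E\big[(1+\gamma G_r/Z)^{-1/\gamma}\big].$$
For $r>1/\gamma$, this is at most $\mathbb E[(Z/\gamma)^{1/\gamma}]\,\Gamma(r-1/\gamma)/\Gamma(r)$. Fatou's lemma and $G_r/r\to1$ give the matching asymptotic lower bound.

For $0<z<\infty$, the density $f$ of $zX_\gamma$ satisfies $\gamma yf(y)\le\Pr(zX_\gamma>y)$. Integrate against $h_r$ and use $yh_r(y)=rh_{r+1}(y)$. This gives the inequality in (4.2) when $Z=z$. The cases $z=0$ and $z=\infty$ are trivial, and averaging over $z$ completes the proof. ∎

**Lemma 13.** *If $\Pi$ is arrival-exchangeable with infinitely many clusters, then so is $\Theta_{p,q}\Pi$.*

*Proof.* The arrivals are sampled independently with probability $pq$, so infinitely many clusters survive. Fix the coins, indexing cluster coins by order of appearance. Let $\pi,\pi'$ be partitions of $[n]$ with $S(\pi)=S(\pi')$.

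Consider the values of $\Pi_N$ for which the $n$th sampled item is $N$ and the first $n$ sampled items form $\pi$. Reassign these items among their clusters according to $\pi'$. The first sampled item of each cluster is not reassigned, so $S(\Pi_N)$ and the sampled positions are unchanged. This is a probability-preserving bijection onto the corresponding set for $\pi'$. Sum over $N$ and average over the coins. ∎

**Lemma 14.** *For each $k$, let $\eta_k$ be obtained from a deterministic configuration by keeping each atom independently with probability $q_k>0$. Suppose that the wedge partitions directed by $\eta_k$ converge in distribution to a proper partition $\Pi$.*

*If $q_k\to0$, then $\Pi$ has the law of a CRM partition. If $q_k=1$ for all $k$, then $\Pi$ has the law of a wedge partition with a deterministic configuration.*

*Proof.* In the $k$th model, let $\tau$ be the time of the first point and $\omega^*$ the weight of its atom. The maps $(\omega,\theta)\mapsto(\omega/c,c\theta+d)$, $c>0$, do not change the law of the partition. We may therefore assume that $1$ is a median of $\omega^*$ and that $\Pr(\tau\le0)=3/4$. Each of the events
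$$A^-=\{\tau\le0,\ \omega^*\le1\},\qquad A^+=\{\tau\le0,\ \omega^*\ge1\}$$
then has probability at least $1/4$.

Let $N(t)$ be the number of points up to time $t$. Call an atom *seen* by time $t$ if it has produced one of them, and let $K(t)$ be the number of such atoms. Put $\nu_k=\mathbb E\eta_k$. Then $K(t)$ is a sum of independent Bernoulli variables with total mean $\Psi_k(t)=\Psi_{\nu_k}(t)$. In particular, $1/4=\Pr(K(0)=0)\le e^{-\Psi_k(0)}$.

Let $T_{j,r}$ be the position in the partition of the $r$th item of cluster $j$. Since $\Pi$ is proper, each $T_{j,r}$ is tight in $k$. Also $N(t)<T_{j,1}$ on $\{K(t)<j\}$. It follows that:

$(*)$ $N(t)$ is tight along any sequence of pairs $(k,t)$ for which $\Psi_k(t)$ is bounded.

*Step 1: $\sup_k\Psi_k(t)<\infty$ for each $t>0$.* By $(*)$, $N(0)$ is tight. On $A^-$, the number of points of the first cluster in $(0,t]$ is conditionally Poisson with mean at most $t$. So there is $r$ such that, for all $k$, this cluster has fewer than $r$ points at time $t$ with probability at least $1/8$.

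On that event, $K(t)\le N(t)<T_{1,r}$. If $\Psi_k(t)\to\infty$ along a subsequence, then $K(t)\to\infty$ in probability by Chebyshev's inequality. This contradicts tightness of $T_{1,r}$. By $(*)$, it follows also that $N(t)$ is tight for every fixed $t$.

*Step 2: $\inf_k\Psi_k(t)\to\infty$ as $t\to\infty$.* Otherwise $(*)$ makes $N(t)$ tight along a sequence of pairs $(k,t)$ with $t\to\infty$. But on $A^+$, the number of points of the first cluster in $(0,t]$ is conditionally Poisson with mean at least $t$, a contradiction. Thus $K(t)$ and $N(t)$ tend to infinity in probability as $t\to\infty$, uniformly in $k$.

*Step 3: the seen atoms stay in a compact set.* Fix $t$. We show that, with probability arbitrarily close to one and uniformly in $k$, all atoms seen by time $t$ lie in a fixed compact subset of $\mathbb H$. They satisfy $\theta\le t$, so there are three directions to control.

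- *Large weights.* A seen atom with $\omega>L$ produces a Poisson number of points in $(t,t+1]$ with mean at least $L$. By tightness of $N(t+1)$, the probability of such an atom tends to zero as $L\to\infty$.
- *Small weights.* Fix $\kappa>0$. Choose $n$ so that $N(t)\le n$, then $n'$ so that $\max_{j\le n}T_{j,n+1}\le n'$, then $t'>t$ so that $N(t')\ge n'$. Each choice can be made to hold with probability at least $1-\kappa$ for all $k$. On these three events, every atom seen by time $t$ produces a point in $(t,t']$. Applying this to the lightest seen atom shows that its weight is below $\varepsilon$ with probability at most $3\kappa+\varepsilon(t'-t)$.
- *Early locations.* If $\eta_k$ has an atom with $\omega\ge\varepsilon$ and $\theta<-L$, then given $\eta_k$ the variable $N(0)$ is Poisson with mean at least $\varepsilon L$. By tightness of $N(0)$, the probability of such an atom tends to zero as $L\to\infty$.

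*Step 4: identification of the limit.* By Step 1, the measures $\nu_k$ are uniformly bounded on compact subsets of $\mathbb H$. Along a subsequence they converge vaguely to a measure $\nu$, and $\Psi_\nu(t)\le\liminf_k\Psi_k(t)<\infty$.

If $q_k=1$, then $\eta_k=\nu_k$ converges to the counting measure $\eta=\nu$. If $q_k\to0$, then for continuous $f\ge0$ with compact support,
$$-\log\mathbb Ee^{-\int f\,d\eta_k}=(1+O(q_k))\int(1-e^{-f})\,d\nu_k\longrightarrow\int(1-e^{-f})\,d\nu .$$
So $\eta_k$ converges in distribution to a Poisson process $\eta$ with intensity $\nu$.

Let $C\subset\mathbb H$ be a compact rectangle with $\nu(\partial C)=0$. The restriction of $\eta_k$ to $C$ converges in distribution to that of $\eta$. The law of the finite partition produced up to time $t$ by finitely many atoms depends continuously on those atoms.

By Step 3 and the finiteness of $\Psi_\nu(t)$, we may let $C$ increase to $\mathbb H$. Hence the whole finite partition produced up to time $t$ converges in distribution to the one produced by $\eta$. By Step 2, its number of clusters tends to infinity in probability with $t$, so $\nu(\mathbb H)=\infty$ and $\nu$ is admissible. Step 2 also shows that, for large $t$, the first $n$ points occur before time $t$ with probability close to one, uniformly in $k$. Therefore $\Pi$ has the law of the wedge partition directed by $\eta$. ∎

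## References

1. Ascolani, F., Beraha, M. and Favaro, S. (2026). Asymptotic regimes for maximum likelihood estimation in the Ewens–Pitman model: when the strength parameter matters. arXiv:2606.13554.
2. Barbour, A. D. and Gnedin, A. (2009). Small counts in the infinite occupancy scheme. *Electron. J. Probab.* 14.
3. Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
4. Betancourt, B., Zanella, G. and Steorts, R. C. (2022). Random partition models for microclustering tasks. *J. Amer. Statist. Assoc.* 117.
5. Bloem-Reddy, B., Foster, A., Mathieu, E. and Teh, Y. W. (2018). Sampling and inference for beta neutral-to-the-left models of sparse networks. *UAI*. arXiv:1807.03113.
6. Bloem-Reddy, B. and Orbanz, P. (2017). Preferential attachment and vertex arrival times. arXiv:1710.02159.
7. Borgs, C., Chayes, J., Cohn, H. and Veitch, V. (2019). Sampling perspectives on sparse exchangeable graphs. *Ann. Probab.* 47.
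8. Di Benedetto, G., Caron, F. and Teh, Y. W. (2017). Non-exchangeable random partition models for microclustering. arXiv:1711.07287; *Ann. Statist.* 49 (2021).
9. Diaconis, P. and Freedman, D. (1984). Partial exchangeability and sufficiency. In *Statistics: Applications and New Directions*. Indian Statistical Institute.
10. Dorogovtsev, S. N., Mendes, J. F. F. and Samukhin, A. N. (2000). Structure of growing networks with preferential linking. *Phys. Rev. Lett.* 85.
11. Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13.
12. Gnedin, A. (2006). Constrained exchangeable partitions. arXiv:math/0608621.
13. Gnedin, A. (2026). Symmetries of random partitions. arXiv:2606.22533.
14. Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.* 4.
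15. Griffiths, R. C. and Spanò, D. (2007). Record indices and age-ordered frequencies in exchangeable Gibbs partitions. *Electron. J. Probab.* 12.
16. Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.
17. Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
18. Kingman, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc.* 18.
19. Mecke, J. (1968). Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse. *Z. Wahrsch. Verw. Gebiete* 11.
20. Miller, J., Betancourt, B., Zaidi, A., Wallach, H. and Steorts, R. C. (2015). Microclustering: when the cluster sizes grow sublinearly with the size of the data set. arXiv:1512.00792.
21. Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields* 102.
22. Starr, S., Vermesi, B. and Wei, A. (2012). About thinning invariant partition structures. arXiv:1106.0267.
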